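# On a Sharp Threshold for Second-Order Optimality Conditions with Gaussian Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Behling, Haeser and Silva showed that, under the Mangasarian-Fromovitz constraint qualification, the strong second-order condition holds for one multiplier if the constraints are well behaved after one deletion and at most one inequality is degenerate. We determine how far both restrictions can be relaxed when the Hessians are independent Gaussian (GOE) matrices and the objective Hessian may be shifted by any multiple of the identity. Let $k$ be the dimension of the multiplier set and let $\delta\to\infty$ be the statistical dimension of the critical cone. If $k=o(\delta^{1/3})$, the single-multiplier condition is necessary for optimality with probability tending to one, for any number of degenerate inequalities. The exponent is optimal: for any prescribed polyhedral critical cones and $k/\delta^{1/3}\to\infty$, we construct gradients such that, with probability tending to one, some shift gives a strict local minimizer at which every multiplier fails. When the cone in this construction is a subspace, the transition follows the law of the first gap of the Airy$_1$ point process.

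**Keywords:** Nonlinear optimization, Second-order optimality conditions, Yuan's Lemma, Random matrices.

**AMS Classification:** 90C46, 90C30, 60B20

## 1 Introduction

At a local minimizer satisfying the Mangasarian-Fromovitz constraint qualification (MFCQ), each critical direction has a Lagrange multiplier for which the Lagrangian has nonnegative curvature along it [11]. The strong second-order condition (SSOC) asks for one multiplier that serves the whole critical cone. This is the useful form for an algorithm, which keeps a single multiplier estimate. Examples of Arutyunov and Anitescu show that MFCQ does not guarantee it [6, 5].

Baccari and Trad [8] derived SSOC from Yuan's Lemma [22] under MFCQ and two more assumptions. The active gradients must have rank deficiency at most one, and at most one active inequality may be *degenerate*, that is, have only zero multipliers. Andreani, Behling, Haeser and Silva [4, Theorem 4.2] showed that the degenerate inequalities can be left out of the first assumption. It suffices that the other constraints, taken as equalities, satisfy a Kuhn-Tucker qualification after any one of them is deleted. Later results restrict the local growth of the rank [17], the span of the Hessians [16, 20], or the inequalities tangent to each critical direction [23].

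For arbitrary data, neither "one" in the theorem of [4] can be replaced by "two". For deletions this is shown by [10, Example 3.1], and for degenerate inequalities by the example that closes Section 2. These examples use specially chosen Hessians. We ask where the limit lies when the gradients remain arbitrary but the Hessians are drawn from the Gaussian orthogonal ensemble (GOE). After the draw, any multiple of the identity may be added to the objective Hessian, so that points which are only barely optimal are included.

Let $k$ be the rank deficiency of the constraints singled out in [4], and let $\delta\to\infty$ be the statistical dimension of the critical cone. We prove three results in this model.

1. If $k=o(\delta^{1/3})$, then with probability tending to one, optimality implies SSOC for some multiplier. No complementarity assumption is needed (Theorem 3.1).
2. For any prescribed polyhedral critical cones and $k/\delta^{1/3}\to\infty$, there are gradients for which this probability tends to zero (Theorem 4.1).
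3. For the same gradients, when the cone is a subspace and $k/\delta^{1/3}\to\kappa\in(0,\infty)$, the probability tends to the probability that the first gap of the Airy$_1$ point process exceeds $\kappa$ (Theorem 4.2).

The closest probabilistic results concern semidefinite relaxations, in other random models. Burer and Ye [12] proved exactness for random quadratic programs with sufficiently few constraints, and Wang and Kılınç-Karzan [21] did so for a fixed number of constraints. Amelunxen and Bürgisser [2] expressed the law of the optimal rank of a Gaussian semidefinite program by Mehta-type integrals, and left their asymptotics open. The optimal rank over correlation matrices is studied in [24]. We are not aware of an earlier sharp threshold for the single-multiplier condition, even on a subspace. Our starting formula is of Kac-Rice type [7] and is related in spirit to those of [2].

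Section 2 defines the model and lists the known results we use. Section 3 treats small rank deficiency, Section 4 proves the matching lower bound, and Section 5 discusses the scope of the results.

## 2 Basic definitions

Consider the problem

$$\min\ f_0(x)\quad\text{s.t.}\quad f_i(x)=0,\ i\in\mathcal I,\qquad f_j(x)\le0,\ j\in\mathcal A, \tag{1}$$

with $\mathcal C^2$ functions on $\mathbb R^n$, and a feasible point $x^*$. Inactive constraints play no role, so we take all of them to be active. Write $g_\ell=\nabla f_\ell(x^*)$ and $H_\ell=\nabla^2f_\ell(x^*)$. The multiplier set and the critical cone are

$$\Lambda=\Big\{\mu\ \Big|\ g_0+\sum_\ell\mu_\ell g_\ell=0;\ \mu_j\ge0,\ j\in\mathcal A\Big\},$$

$$T=\{d\mid g_0'd\le0;\ g_i'd=0,\ i\in\mathcal I;\ g_j'd\le0,\ j\in\mathcal A\}.$$

Throughout, we assume that MFCQ holds, that $\Lambda\neq\emptyset$ and that $T\ne\{0\}$. Thus $\Lambda$ is a polytope.

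**Definition 2.1.** *SSOC holds with $\mu\in\Lambda$ if $d'(H_0+\sum_\ell\mu_\ell H_\ell)d\ge0$ for all $d\in T$. The* rank deficiency *is $k=\dim\Lambda$. The* statistical dimension *is $\delta=\mathbb E\|\Pi_T h\|^2$, where $h$ is a standard Gaussian vector and $\Pi_T$ is the projection onto $T$.*

Let $\mathcal A^+$ index the inequalities that admit a positive multiplier. Some multiplier is positive on all of $\mathcal A^+$, so $k$ is the number of gradients indexed by $\mathcal I\cup\mathcal A^+$ minus their rank. The number $\delta$ is at least the dimension of any subspace contained in $T$, and it equals $a+b/2$ for $T=\mathbb R^a\times\mathbb R^b_+$.

A *GOE matrix* is a standard Gaussian vector in the space of symmetric matrices with the trace inner product.

**Definition 2.2.** *Fix the gradients and a number $\sigma\ge0$, and draw independent GOE matrices $G_\ell$. A* realization *is any problem (1) with these gradients and with*

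$$H_0=\sigma G_0+cI,\qquad H_\ell=G_\ell,\quad \ell\in\mathcal I\cup\mathcal A,$$

*for some $c\in\mathbb R$. The draw is* exact *if SSOC holds with at least one multiplier in every realization for which $x^*$ is a local minimizer.*

Put $Q(\mu)=-\sigma G_0-\sum_\ell\mu_\ell G_\ell$ and

$$\alpha=\max_{d\in T,\ \|d\|=1}\ \min_{\mu\in\Lambda}d'Q(\mu)d,\qquad \beta=\min_{\mu\in\Lambda}\ \max_{d\in T,\ \|d\|=1}d'Q(\mu)d.$$

**Lemma 2.1.** *The draw is exact if and only if $\alpha=\beta$. In every realization with $\alpha<c<\beta$, the point $x^*$ is a strict local minimizer and SSOC fails for all multipliers.*

*Proof.* The Hessian of the Lagrangian is $cI-Q(\mu)$, so some multiplier satisfies SSOC exactly when $c\ge\beta$. By the classical conditions with direction-dependent multipliers [11, Section 5.2], local optimality implies $c\ge\alpha$, and $c>\alpha$ implies strict local optimality. Finally, $\alpha\le\beta$ always holds. □

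In this model $k$ is precisely the number of constraints that must be deleted in the sense of [4]. Indeed, fix a nonzero $d\in T$ and a nontrivial relation $\sum b_\ell g_\ell=0$ within a subsystem of $\mathcal I\cup\mathcal A^+$. If $d$ is tangent to the zero set of that subsystem, Taylor's formula gives $\sum b_\ell d'G_\ell d=0$, which has probability zero. Hence, almost surely, the hypotheses of [4, Theorem 3.2] force $k=0$, and those of [4, Theorems 4.1 and 4.2] force $k\le1$.

We next normalize the minimax problem. If $k=0$ then $\alpha=\beta$, so let $k\ge1$. MFCQ then gives $g_0\ne0$, and the affine hull of $\{\sigma\}\times\Lambda$ misses the origin. Choose an orthonormal basis of its linear span whose first vector points to its element of least norm. Up to a positive constant factor, $Q(\mu)$ becomes

$$M(t)=A+\sum_{i=1}^kt_iB_i,\qquad t\in D,$$

where $A,B_1,\dots,B_k$ are independent GOE matrices and $D\subset\mathbb R^k$ is a polytope with nonempty interior.

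The *game on $T$* has payoff $d'M(t)d$, maximized over unit vectors $d\in T$ and minimized over $t\in D$. The draw is exact if and only if this game has a saddle point. We denote the probability of that event by $p(T,D)$.

We write $\mathbb E_q$ for expectation over a $q\times q$ GOE matrix with eigenvalues $\lambda_1>\dots>\lambda_q$. We set

$$r_l=\frac1{\lambda_1-\lambda_l},\qquad l=2,\dots,q,$$

and let $e_j(r)$ be the $j$th elementary symmetric polynomial of these numbers. The notation $X_q=O_P(b_q)$ means that $X_q/b_q$ is bounded in probability, and $C$ denotes absolute constants. We use the following known facts.

**(F1)** The eigenvalues have density proportional to $\prod_{i<l}(\lambda_i-\lambda_l)\,e^{-\sum\lambda_l^2/2}$. The eigenvectors are uniformly distributed and independent of the eigenvalues [3].

**(F2)** The pair $\sqrt2\,q^{1/6}(\lambda_l-\sqrt{2q})$, $l=1,2$, converges in law to the two largest points $\zeta_1,\zeta_2$ of the Airy$_1$ point process [19]. This process has correlation functions, so $\zeta_1-\zeta_2$ is almost surely positive and has no atoms.

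**(F3)** Define $\gamma_l$ by $\pi^{-1}\int_{\gamma_l}^{\sqrt{2q}}\sqrt{2q-x^2}\,dx=l$. For each $\varepsilon>0$ and large $q$, we have $\max_l|\lambda_l-\gamma_l|\le q^{-1/6+\varepsilon}$ with probability at least $1-q^{-2}$ [13].

**(F4)** Let $X,Y$ be compact subsets of spheres about the origin of radii $\rho_X,\rho_Y$, and let $\psi$ be continuous. If $\Gamma,h,\tilde h$ have independent standard normal entries, Gordon's inequality [15] gives

$$\mathbb E\min_{x\in X}\max_{y\in Y}\big(x'\Gamma y+\psi(x,y)\big)\ge\mathbb E\min_{x\in X}\max_{y\in Y}\big(\rho_Yh'x+\rho_X\tilde h'y+\psi(x,y)\big).$$

Also, by the Gaussian Poincaré inequality, a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$.

**(F5)** For a face $F$ of $T$, let $N_F$ be the normal cone of $T$ along $F$. Let $\angle$ denote the standard Gaussian measure of a cone in its own span. The intrinsic volumes $v_q=\sum_{\dim F=q}\angle(F)\angle(N_F)$ form a probability distribution with mean $\delta$ and variance at most $2\delta$ [18]. In particular,

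$$\sum_{|q-\delta|>\delta/2}v_q\le 8/\delta. \tag{2}$$

The following example shows that, for general Hessians, even $k=1$ is not enough when two inequalities are degenerate:

$$\min\ z-(y_1-y_2)^2\quad\text{s.t.}\quad y_1^2-y_2^2\le z,\quad y_2^2-y_1^2\le z,\quad y_1,y_2\ge0.$$

The origin satisfies MFCQ. It is a minimizer because $|y_1^2-y_2^2|\ge(y_1-y_2)^2$ on the quadrant. Here $k=1$ and $T=\mathbb R^2_+\times\{0\}$. For every multiplier, the curvatures of the Lagrangian along the two edges of $T$ add up to $-4$, so SSOC fails.

## 3 Small Rank Deficiency

The result of this section holds for all gradients satisfying our standing assumptions.

**Theorem 3.1.** *Consider any sequence of gradient data and values of $\sigma$ in the model of Definition 2.2. If $\delta\to\infty$ and $k/\delta^{1/3}\to0$, then the probability that the draw is exact tends to $1$.*

The proof takes four lemmas. The first is an exact formula for the game on a subspace. Let

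$$\omega_t=\sqrt{1+\|t\|^2},\qquad \Sigma_t=I-tt'/\omega_t^2,$$

and let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$. For a face $K$ of $D$, including $D$ itself, let $V_K$ be the subspace parallel to $K$ and let $N_K\subset V_K^\perp$ be the normal cone. Define

$$w_j(x)=\sum_{\dim K=j}\int_K\int_{N_K}\omega_t^{-j}\det(\Sigma_t|_{V_K})\,\varphi_{\Sigma_t}\!\Big(\eta+\frac{xt}{\omega_t}\Big)\,d\eta\,dt. \tag{3}$$

A vertical bar denotes restriction of a quadratic form. Integration over a single point means evaluation, and empty determinants equal $1$.

**Lemma 3.1.** *Let $L\subset\mathbb R^n$ be a subspace of dimension $q\ge1$. Almost surely, the game on $L$ has at most one saddle point $(d,t)$, up to the sign of $d$. For a Borel set $\mathcal B$ of matrices, the probability that there is a saddle point with $t$ in the relative interior of a $j$-dimensional face and $M(t)/\omega_t\in\mathcal B$ is*

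$$\mathbb E\big[\,j!\,e_j(r)\,w_j(\lambda_1);\ U\in\mathcal B\,\big].$$

*Here $U$ is an $n\times n$ GOE matrix, and $\lambda_1,r$ are computed from $U|_L$.*

*Proof.* Fix a face $K$ of dimension $j$ and write $B(v)=\sum v_iB_i$. A pair $(d,t)$ with $t\in\operatorname{ri}K$ is a saddle point exactly when $d$ is a top unit eigenvector of $M(t)|_L$ and

$$\eta:=-(d'B_id)_{i\le k}\in N_K.$$

We first exclude multiple top eigenvalues by a dimension count, as in the proof of generic strict complementarity [1]. Such a saddle point provides $t\in K$, two orthonormal eigenvectors $d,\tilde d\in L$ and their common eigenvalue. These data have $j+2q-2$ parameters. For fixed data, the conditions $d'B(v)d=0$, $v\in V_K$, are $j$ independent linear equations on the $B_i$. The eigenvector conditions are $2q-1$ further independent equations on $A$. The exceptional matrices therefore form a semialgebraic set of positive codimension.

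The function $\mathcal H(t)=\lambda_1(M(t)|_L)$ is convex. Where the eigenvalue is simple, $\mathcal H$ is smooth and

$$\nabla\mathcal H(t)=(d'B_id)_i,\qquad v'\nabla^2\mathcal H(t)v=2\sum_{l\ge2}\frac{(d_l'B(v)d)^2}{\lambda_1(M(t)|_L)-\lambda_l(M(t)|_L)}, \tag{4}$$

where $d=d(t),d_2,\dots,d_q$ are orthonormal eigenvectors. Put $J(t)=\det(\nabla^2\mathcal H(t)|_{V_K})$ at these points and $J(t)=0$ elsewhere.

Write $B_i=B_i^\circ+\xi_iI$ with $B_i^\circ$ traceless. The vector $\xi\sim N(0,I/n)$ is independent of $(A,B^\circ)$, and neither $d(t)$ nor $J(t)$ depends on it. Condition on $(A,B^\circ)$. The saddle points then correspond to the solutions of

$$\xi=\Phi_K(t,\eta):=-\big(d(t)'B_i^\circ d(t)\big)_i-\eta,\qquad t\in\operatorname{ri}K,\quad\eta\in N_K.$$

The absolute Jacobian of $\Phi_K$ is $J(t)$. The points where $J(t)=0$, or where $\eta$ is on the relative boundary of $N_K$, have an image of measure zero.

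Any other solution is the only solution, over all faces. To see this, let $\tilde t$ also minimize $\mathcal H$ on $D$. Convexity and $\nabla\mathcal H(t)=-\eta$ give $\eta'(\tilde t-t)=0$. As $\eta\in\operatorname{ri}N_K$, this puts $\tilde t$ in $K$. Since $\mathcal H$ is constant between $t$ and $\tilde t$ and $J(t)>0$, we get $\tilde t=t$. This proves uniqueness.

Let $\psi\ge0$ be a bounded continuous function of a matrix. By the change of variables $\xi=\Phi_K(t,\eta)$, the expectation of $\psi(M(t)/\omega_t)$ over the event that a saddle point has $t\in\operatorname{ri}K$ is

$$\int_K\int_{N_K}\mathbb E_{A,B^\circ}\Big[J(t)\,\psi(M(t)/\omega_t)\,\varphi_{I/n}(\xi)\Big|_{\xi=\Phi_K(t,\eta)}\Big]\,d\eta\,dt. \tag{5}$$

For fixed $t$, the integrand is the value at $-\eta$ of a density of the measure

$$Z\longmapsto\mathbb E\big[J(t)\,\psi(M(t)/\omega_t);\ \nabla\mathcal H(t)\in Z\big].$$

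We compute this density in a second way. The matrix $U=M(t)/\omega_t$ is GOE, and $B_i=t_iU/\omega_t+\tilde B_i$, where $\tilde B$ is independent of $U$ and has covariance $\Sigma_t$ in the index $i$. Given $U$, the vectors

$$b_1=(d'\tilde B_id)_i,\qquad b_l=\sqrt2\,(d_l'\tilde B_id)_i,\quad l=2,\dots,q,$$

are independent with law $N(0,\Sigma_t)$. By (4),

$$\nabla\mathcal H(t)=\lambda_1t/\omega_t+b_1,\qquad\nabla^2\mathcal H(t)=\omega_t^{-1}\sum_{l\ge2}r_lb_lb_l'.$$

The Cauchy-Binet formula now shows that the density at $-\eta$ is

$$\omega_t^{-j}\det(\Sigma_t|_{V_K})\ \mathbb E\big[j!\,e_j(r)\,\psi(U)\,\varphi_{\Sigma_t}(\eta+\lambda_1t/\omega_t)\big].$$

The product in (F1) cancels the poles of $e_j(r)$, so $\mathbb E e_j(r)$ and $\mathbb EJ(t)$ are finite. Both versions of the density are thus continuous by dominated convergence, and they agree everywhere. Substitution in (5) and summation over $K$ give the formula for every $\psi$, hence for every Borel set. □

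Setting

$$\Psi=\sum_{j=0}^kj!\,e_j(r)\,w_j(\lambda_1),$$

we obtain $p(\mathbb R^q,D)=\mathbb E_q\Psi$. The weights depend on the shape of $D$, but they satisfy a bound that does not.

**Lemma 3.2.** *For all $x,b>0$,*

$$\sum_{j=0}^kx^jw_j(x)\ge\Big(1+\frac{2b}x\Big)^{-k}\Big(1-\frac{k+1}{b^2}\Big).$$

*Proof.* Put $\rho=x+b$ and let $(h_0,h)$ be standard Gaussian in $\mathbb R\times\mathbb R^k$. Let $t^*$ minimize the strictly convex function $\rho\,\omega_t+h't$ on $D$, and set $Z=(h_0+h't^*)/\omega_{t^*}$. Since $|Z|\le\|(h_0,h)\|$, we have $\mathbb P(|Z|\le b)\ge1-(k+1)/b^2$.

By the optimality conditions, $(t,\eta)\mapsto h=-\rho t/\omega_t-\eta$ is a bijection from the union of the sets $\operatorname{ri}K\times N_K$ onto $\mathbb R^k$. As $\nabla^2\omega_t=\Sigma_t/\omega_t$, its absolute Jacobian on a $j$-dimensional face is $(\rho/\omega_t)^j\det(\Sigma_t|_{V_K})$. For fixed $t$, the substitution $h_0=\omega_tz-h't$ gives

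$$\varphi_1(h_0)\varphi_I(h)\,dh_0=\varphi_1(z)\,\varphi_{\Sigma_t}(h-zt/\omega_t)\,dz.$$

Therefore

$$\mathbb P(|Z|\le b)=\sum_j\rho^j\int_{-b}^bw_j(\rho+z)\,\varphi_1(z)\,dz.$$

Rescaling $\eta$ in (3) shows that $y^{j-k}w_j(y)$ is nonincreasing for $y>0$. For $|z|\le b$ this gives $\rho^jw_j(\rho+z)\le(1+2b/x)^kx^jw_j(x)$, and the bound follows. □

The next lemma takes the place of the complementarity assumption. It passes from subspaces to an arbitrary polyhedral cone at the cost of a factor $2$, however many faces the cone has.

**Lemma 3.3.** *For every polyhedral cone $T\ne\{0\}$,*

$$1-2\sum_{q\ge1}v_q\,\mathbb E_q(1-\Psi)_+\ \le\ p(T,D)\ \le\ 2\sum_{q\ge1}v_q\,p(\mathbb R^q,D).$$

*Proof.* For a nonzero face $F$, let $L_F$ be its span, $P_F$ the orthogonal projection onto $L_F$, and $U_F=U|_{L_F}$. Let $\mathcal C_F$ be the set of matrices $U$ such that $U_F$ has a top unit eigenvector $d$ with

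$$d\in F,\qquad(I-P_F)Ud\in N_F.$$

Suppose that a maximizer $d$ of $d'Ud$ over the unit vectors of $T$ lies in $\operatorname{ri}F$. It is a local maximizer of the Rayleigh quotient on $L_F$, hence a top eigenvector of $U_F$. The first-order condition then gives $U\in\mathcal C_F$.

Let $U$ be GOE. Given the spectrum of $U_F$, its top eigenvector is uniform in $L_F$ up to sign. Given $U_F$, the vector $(I-P_F)Ud$ is an isotropic Gaussian in $L_F^\perp$. A union bound over the two signs yields, for every nonnegative function $\psi$ of the spectrum,

$$\sum_{\dim F=q}\mathbb E[\psi(U_F);\ U\in\mathcal C_F]\le2v_q\,\mathbb E_q\psi. \tag{6}$$

A saddle point on $T$ with $d\in\operatorname{ri}F$ is a saddle point on $L_F$ with $M(t)/\omega_t\in\mathcal C_F$. The upper bound follows from Lemma 3.1 and (6) with $\psi=\Psi$.

For the lower bound, let $\mathcal B_F\subset\mathcal C_F$ consist of the matrices whose maximizer on $T$ is unique up to sign and lies in $\operatorname{ri}F$. These sets are disjoint. They cover almost all matrices, since the maximum is a convex function of $U$ and each maximizer $d$ gives a subgradient $dd'$.

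For $U\in\mathcal B_F$, the top eigenvalue of $U_F$ is simple, as otherwise nearby eigenvectors would be further maximizers. So a saddle point on $L_F$ with $M(t)/\omega_t\in\mathcal B_F$ is, after a choice of sign, a saddle point on $T$. This cannot occur for two different faces: if $(d,t)$ and $(\tilde d,\tilde t)$ are saddle points on $T$, so is $(\tilde d,t)$, whence $\tilde d=\pm d$. By Lemma 3.1,

$$p(T,D)\ge\sum_F\mathbb E[\Psi(U_F);\ U\in\mathcal B_F]\ge1-\sum_F\mathbb E[(1-\Psi(U_F))_+;\ U\in\mathcal C_F].$$

Now apply (6) again. □

**Lemma 3.4.** *As $q\to\infty$, we have $\sum r_l^2=O_P(q^{1/3})$ and $\sum r_l-\lambda_1=O_P(q^{1/6})$.*

*Proof.* We begin with the standard edge estimate

$$\mathbb E\,\#\{l\mid\lambda_l\ge\sqrt{2q}\,(1-x)\}\le Cqx^{3/2},\qquad x\ge q^{-2/3}. \tag{7}$$

Merge independent GOE spectra of orders $q$ and $q+1$, and keep the even-numbered points. By [14], the resulting points $\tilde\lambda_l$ are the eigenvalues of the Gaussian unitary ensemble of order $q$ with weight $e^{-\lambda^2}$. The count in (7) is at most one plus twice the corresponding count for the $\tilde\lambda_l$.

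The Harer-Zagier recursion [3, Section 3.3] states that

$$\mathbb E\sum_l(\tilde\lambda_l/\sqrt{2q})^{2i}=\frac{q\,b_i}{4^i(i+1)}\binom{2i}{i},\qquad b_0=b_1=1,\quad b_{i+1}=b_i+\frac{i(i+1)}{4q^2}b_{i-1}.$$

Thus $b_i\le e^{i^3/(12q^2)}$, and the moment is at most $Cqi^{-3/2}$ for $1\le i\le q^{2/3}$. For $x\le1/2$, take $i=\lfloor1/x\rfloor$ and use $(1-x)^{2i}\ge1/16$ to obtain (7). For $x>1/2$, (7) is trivial.

Put $u_l=q^{1/6}(\sqrt{2q}-\lambda_l)_+$. By (7), $\mathbb E\#\{l\mid u_l\le u\}\le Cu^{3/2}$ for $u\ge1$. Summing over dyadic ranges gives $\mathbb E\sum(1+u_l)^{-2}\le C$. By (F2), the event

$$q^{1/6}|\lambda_1-\sqrt{2q}|\le a,\qquad q^{1/6}(\lambda_1-\lambda_2)\ge1/a$$

has probability arbitrarily close to one when $a$ and $q$ are large. On this event, $1+u_l\le(a^2+a+1)q^{1/6}/r_l$ for $l\ge2$. The first claim follows.

For the second, condition on $\lambda_2,\dots,\lambda_q$. The density of $\lambda_1$ is proportional to $\rho(x)=e^{-x^2/2}\prod_{l\ge2}(x-\lambda_l)$ on $(\lambda_2,\infty)$. Regard $S=\sum r_l-x$ and $W=1+\sum r_l^2$ as functions of $x=\lambda_1$. Then

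$$\dot\rho=S\rho,\qquad\dot S=-W,\qquad|\dot W|\le2W^{3/2}.$$

The function $\rho S/W$ vanishes at both endpoints, and $S^2/W\le2q+2x^2$. Integrating the derivative of $\rho S/W$ gives

$$\mathbb E\frac{S^2}W=1+\mathbb E\frac{S\dot W}{W^2}\le1+2\Big(\mathbb E\frac{S^2}W\Big)^{1/2}.$$

Hence $\mathbb E(S^2/W)<6$, and the first claim implies $S=O_P(q^{1/6})$. □

*Proof.* (Theorem 3.1) We may assume $k\ge1$. By (2) and Lemma 3.3, it suffices to show that $\mathbb E_q(1-\Psi)_+\to0$, uniformly in $D$, whenever $q\to\infty$ and $k=o(q^{1/3})$.

Let $R=\sum r_l$. Removing the terms with a repeated index from the expansion of $R^j$ gives

$$j!\,e_j(r)\ge R^j\Big(1-\frac{k^2\sum r_l^2}{R^2}\Big),\qquad0\le j\le k.$$

By (F2) and Lemma 3.4, $R/\lambda_1=1+O_P(q^{-1/3})$ and $\sum r_l^2/R^2=O_P(q^{-2/3})$. Thus $\min_{j\le k}j!\,e_j(r)/\lambda_1^j\to1$ in probability. The lower bound in Lemma 3.2, with $x=\lambda_1$ and $b=q^{1/6}$, also tends to $1$ in probability. Neither estimate involves $D$. Hence $(1-\Psi)_+\to0$ in probability, and this variable lies in $[0,1]$. □

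For example, if $T$ is isometric to $\mathbb R^b_+$, Theorem 3.1 allows $b$ degenerate inequalities together with rank deficiency $o(b^{1/3})$.

## 4 Large Rank Deficiency

We now show that the exponent $1/3$ cannot be raised for any sequence of cones. After passing to its span, every nonzero polyhedral cone can be written as

$$T_0=\{y\in\mathbb R^N\mid a_j'y\le0,\ j\in\mathcal J\},$$

with nonempty interior and $a_j\ne0$. In the variables $(y,z)\in\mathbb R^N\times\mathbb R$, take $\sigma=0$, no equalities, and the gradients

$$g_0=(0,1),\qquad g_i=(0,-1),\ i=1,\dots,m,\qquad g_j=(a_j,0),\ j\in\mathcal J. \tag{8}$$

The direction $(y,1)$, with $y$ interior to $T_0$, verifies MFCQ. The multipliers indexed by $\mathcal J$ vanish, and the others fill the unit simplex of $\mathbb R^m$. Thus $k=m-1$ and $T=T_0\times\{0\}$.

**Theorem 4.1.** *Take the gradients (8) with $\sigma=0$ and any sequence of cones $T_0$. If $\delta\to\infty$ and $k/\delta^{1/3}\to\infty$, then $\alpha<\beta$ with probability tending to $1$. On that event, every shift $c\in(\alpha,\beta)$ makes $x^*$ a strict local minimizer at which SSOC fails for all multipliers.*

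**Theorem 4.2.** *Take the gradients (8) with $\sigma=0$ and $T_0=\mathbb R^q$. If $q\to\infty$ and $k/q^{1/3}\to\kappa\in(0,\infty)$, then the probability that the draw is exact tends to $\mathbb P(\zeta_1-\zeta_2>\kappa)$.*

The three lemmas below concern $T_0=\mathbb R^q$ with $q\to\infty$. Restricted to this subspace, $Q(\mu)=\sum_{i\le m}\mu_iQ_i$ with independent $q\times q$ GOE matrices $Q_i$. We use the same notation for arbitrary $\mu\in\mathbb R^m$. The normalized polytope is

$$D=\{t\in\mathbb R^m\mid\mathbf 1't=0,\ t_i\ge-m^{-1/2}\},$$

and $M(t)/\omega_t=Q(\mu)/\|\mu\|$. Write $p=p(\mathbb R^q,D)$ and

$$\Theta=\mathbb E_q\big[k!\,e_k(r)\,\lambda_1^{-k};\ \lambda_1\ge\sqrt q\,\big].$$

Eigenvalues are $1$-Lipschitz functions of the matrix, so (F2) and (F4) give $\mathbb E\lambda_l=\sqrt{2q}+O(1)$ for $l=1,2$.

**Lemma 4.1.** *If $1\le k\le\sqrt{q\log q}$, then $p\le\Theta+o(1)$. If $1\le k\le q^{2/5}$, then also $p\ge(1-o(1))\Theta$.*

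*Proof.* By (F4), the variable $\min_{\|\nu\|=1}\lambda_1(Q(\nu))$ has mean at least $\mathbb E\lambda_1-\sqrt m$ and variance at most $1$. With probability tending to one it is at least $\sqrt q$. On this event every saddle point has $\lambda_1(M(t)/\omega_t)\ge\sqrt q$, and $d'Q_id\ge\lambda_1(Q(\mu))\ge\sqrt{q/m}$ for all $i$.

Suppose that the multiplier of such a saddle point has a proper support $S\subset\{1,\dots,m\}$. Then $(d,\mu)$ is also a saddle point of the game formed by the matrices $Q_i$, $i\in S$. These matrices determine $\pm d$ almost surely, by Lemma 3.1 if $|S|\ge2$ and by simplicity of the top eigenvalue if $|S|=1$. Given them, the numbers $d'Q_id$, $i\notin S$, are independent standard normals. The total probability of these cases is at most

$$\sum_{S}e^{-(m-|S|)q/(2m)}\le\big(1+e^{-q/(2m)}\big)^m-1=o(1).$$

The remaining saddle points lie in the interior of $D$. Since $\det\Sigma_t=\omega_t^{-2}$ and $\Sigma_t^{-1}t=\omega_t^2t$, formula (3) gives, for $x>0$,

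$$x^kw_k(x)=\mathbb E\big[(1+\|\tau\|^2)^{-m/2};\ \tau\in D\big],\qquad\tau\sim N(0,x^{-2}I)\text{ on }\mathbf 1^\perp.$$

For $x\ge\sqrt q$, this lies between $1-m^2/(2q)-me^{-q/(2m)}$ and $1$. Both claims follow from Lemma 3.1 with $j=k$. □

**Lemma 4.2.** *If $k\le q^{2/5}$ and $k/q^{1/3}\to\kappa\in(0,\infty]$, then $\Theta\to\mathbb P(\zeta_1-\zeta_2>\kappa)$. If $q^{2/5}\le k\le\sqrt{q\log q}$, then $\Theta\to0$.*

*Proof.* We turn $\Theta$ into a weighted gap probability by moving the top eigenvalue. In the integral given by (F1), call this eigenvalue $x$ and put

$$s=k/x,\qquad X=x+s,\qquad\theta_l=\frac s{X-\lambda_l}\in(0,1).$$

For $x\ge\sqrt q$ the map $x\mapsto X$ is increasing, with $dX=(1-s^2/k)\,dx$. Moreover,

$$x-\lambda_l=(X-\lambda_l)(1-\theta_l),\qquad sr_l=\frac{\theta_l}{1-\theta_l},\qquad e^{-x^2/2}=e^{-X^2/2}e^{k+s^2/2}.$$

Consequently $s^ke_k(r)\prod(1-\theta_l)=P_k$, where $P_k$ is the probability that independent Bernoulli variables with means $\theta_l$ sum to $k$. Let $\pi_k=e^{-k}k^k/k!$. Renaming $X$ as $\lambda_1$, we obtain the identity

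$$\Theta=\mathbb E_q\Big[\frac{e^{s^2/2}}{1-s^2/k}\,\frac{P_k}{\pi_k};\ \mathcal G\Big],\qquad\mathcal G=\Big\{\lambda_1\ge\sqrt q+\frac k{\sqrt q},\ \ \lambda_1-\lambda_2>s\Big\}. \tag{9}$$

In (9) and below, $s$ is the smaller root of $s(\lambda_1-s)=k$, the $r_l$ refer to the new spectrum, and $\theta_l=sr_l$. On $\mathcal G$ we have $k/\lambda_1\le s\le k/\sqrt q$.

Since $\pi_k$ has order $k^{-1/2}$, the integrand in (9) is at most $Cq$ whenever $k\le\sqrt{q\log q}$. At a cost of $o(1)$, we may therefore restrict it to the event in (F3) with $\varepsilon=1/100$. On that event $\lambda_1-\lambda_2\le Cq^{-1/6+\varepsilon}$. If $k\ge q^{2/5}$, then $s\ge q^{-1/10}/2$, so $\mathcal G$ cannot occur for large $q$. This proves the second claim.

For the first claim, we have $q^{1/4}\le k\le q^{2/5}$ for large $q$. The quantity $\sqrt{2q}-\gamma_l$ is comparable to $l^{2/3}q^{-1/6}$, and

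$$\int_0^q\frac{dl}{\sqrt{2q}-\gamma_l}=\frac1\pi\int_{-\sqrt{2q}}^{\sqrt{2q}}\frac{\sqrt{2q-x^2}}{\sqrt{2q}-x}\,dx=\sqrt{2q}.$$

For $l>q^{3\varepsilon}$, (F3) gives $r_l=(\sqrt{2q}-\gamma_l)^{-1}+O(q^{1/6+\varepsilon}l^{-4/3})$. Comparing the sum with the integral, we find

$$\sum_{l>q^{3\varepsilon}}r_l=\sqrt{2q}+O(q^{1/6+\varepsilon}),\qquad\sum_{l>q^{3\varepsilon}}r_l^2=O(q^{1/3}).$$

On $\mathcal G$, each of the other $\theta_l$ is at most $1$. Also $s=k(2q)^{-1/2}(1+O(q^{-3/5}))$. Therefore

$$\theta:=\sum\theta_l=k+O(kq^{-1/3+\varepsilon}+q^{3\varepsilon})=k+o(\sqrt k),$$

$$\sum\theta_l^2=O(k^2q^{-2/3}+q^{3\varepsilon})=o(\sqrt k).$$

By the Barbour-Hall inequality [9], the total variation distance between the Bernoulli sum and the Poisson law of mean $\theta$ is at most $\theta^{-1}\sum\theta_l^2$. Hence

$$P_k=e^{-\theta}\theta^k/k!+o(k^{-1/2})=(1+o(1))\pi_k.$$

The other factor in (9) tends to $1$ uniformly, so $\Theta=\mathbb P(\mathcal G)+o(1)$. Finally, $\sqrt2\,q^{1/6}s\to\kappa$ in probability, and (F2) gives the limit. □

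For larger $k$ we separate $\alpha$ and $\beta$ directly.

**Lemma 4.3.** *If $m/\sqrt q\to\infty$, there are deterministic numbers $c=c(q,m)$ such that $\mathbb P(\alpha<c<\beta)\to1$.*

*Proof.* Let $S_+$ be the set of nonnegative unit vectors of $\mathbb R^m$, let $h$ be standard Gaussian, and define

$$u(c,b)=\mathbb E\max_{\nu\in S_+}(c\mathbf 1+bh)'\nu.$$

This function is convex, positively homogeneous and even in $b$. It increases from $-\infty$ to $\infty$ with $c$. Put $a=2^{-1/2}$ and $\bar\lambda=\mathbb E\lambda_1$, and choose $c$ so that

$$u(c,1)+u(c,a)=2\bar\lambda.$$

Let $\Delta=u(c,1)-u(c,a)$. Evenness and convexity give $\Delta\ge0$, so $u(c,1)\ge\bar\lambda$. We claim that $\Delta\to\infty$.

If $c\le0$, then $u(c,a)=a\,u(c/a,1)\le a\,u(c,1)$, and so $\Delta\ge(1-a)\bar\lambda$.

If $c>0$, then $0<c\sqrt m=u(c,0)\le u(c,a)\le u(c,1)\le2\bar\lambda$. The maximum defining $u(c,1)$ has variance at most $1$, and its square is at least $\sum_i(c+h_i)_+^2$. Since $\mathbb E(c+h_i)_+^2\ge c^2+1/2$, we get $u(c,1)^2-mc^2\ge m/2-1$. Convexity in $b$ now gives

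$$\Delta\ge(1-a)\big(u(c,1)-c\sqrt m\big)\ge(1-a)\,\frac{m/2-1}{4\bar\lambda}.$$

This proves the claim.

Let $\mathcal P$ be the set of rank-two orthogonal projectors divided by $2$. Its elements have Frobenius norm $a$. Define

$$Y_1=\min_{\|d\|=1}\max_{\nu\in S_+}\big(c\mathbf 1'\nu-d'Q(\nu)d\big),\qquad Y_2=\min_{\nu\in S_+}\max_{X\in\mathcal P}\big(\operatorname{tr}(Q(\nu)X)-c\mathbf 1'\nu\big).$$

By (F4), both variables have variance at most $1$, and

$$\mathbb EY_1\ge u(c,1)-\bar\lambda=\frac\Delta2,\qquad\mathbb EY_2\ge\mathbb E\frac{\lambda_1+\lambda_2}2-u(c,a)=\frac\Delta2-O(1).$$

Both are therefore positive with probability tending to one. Dividing $\nu$ by $\mathbf 1'\nu$, we see that $Y_1>0$ implies $\alpha<c$ and that $Y_2>0$ implies $\beta>c$. □

*Proof.* (Theorems 4.1 and 4.2) Theorem 4.2 follows from Lemmas 4.1 and 4.2.

Next suppose that $q\to\infty$ and $k/q^{1/3}\to\infty$. Along subsequences with $k\le\sqrt{q\log q}$, the same two lemmas give $p(\mathbb R^q,D)\to0$. Along the others, Lemma 4.3 does. Under the hypotheses of Theorem 4.1 it follows that

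$$\max_{|q-\delta|\le\delta/2}p(\mathbb R^q,D)\to0.$$

By (2) and Lemma 3.3, $p(T,D)\to0$. Lemma 2.1 completes the proof. □

When $T_0=\mathbb R^q$, strict complementarity holds and the critical cone is a subspace. In that case the lower bound and the limit law also apply to the weak second-order condition of [4, Theorem 4.1].

## 5 Conclusions

For arbitrary Hessians, the MFCQ-type theorem of [4] stops at one deleted constraint and one degenerate inequality. For GOE Hessians, with probability tending to one, the second restriction can be dropped and the first relaxed to $o(\delta^{1/3})$ deletions. The gradients (8) show that this order is optimal for every sequence of polyhedral critical cones with $\delta\to\infty$.

The lower bound concerns these particular gradients, and its shift may depend on the draw. We do not claim that a large rank deficiency causes failure for every multiplier polytope. We have also identified the limit law only on subspaces. Its form on general cones, and its validity for non-Gaussian Hessians, remain to be determined.
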